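\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\mix}{\mathfrak{m}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ball}{\operatorname{Ball}}

\title[When Is Geometric Attention Continuous?]{When Is Geometric Attention Continuous?\\ The Mixing Constant of a Metric Space}
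\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The geometric transformer of Acciaio, Kratsios and Pammer makes predictions in a metric space through a mixing function: an averaging rule that satisfies Jensen's inequality for distances up to a constant $C$, and that need not be continuous. We ask which values of $C$ force a continuous mixing function to exist. Every metric space admits $C=2$. If a complete space admits $C=1$, then it has a H\"older continuous mixing function with the same constant, and it is an absolute retract. In particular, the fixed point theorems of Schauder and Kakutani hold in complete Takahashi convex spaces, with no continuity or uniqueness assumption on the convex structure. No larger constant suffices: for every $\eps>0$ we construct a compact space that admits $C=1+\eps$, has an isometry without fixed points, and has no continuous mixing function. For a fixed input dimension $n$, however, a constant within order $1/n$ of one still makes continuous geometric transformers universal.
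\end{abstract}

\maketitle

\noindent\textbf{MSC:} Absolute Retracts (54C55), Fixed Point Theorems (54H25), Analysis on Metric Spaces (30L99), Abstract Approximation Theory (41A65), Artificial Neural Networks and Deep Learning (68T07).

\section{Introduction}\label{s:intro}

An attention layer outputs a weighted average. When the outputs of a model lie in a metric space $(\Y,d)$, one must first decide what an average is. Acciaio, Kratsios and Pammer \cite{AKP} require a single inequality. Their \emph{mixing function} assigns to probability weights $w$ and anchor points $\yb=(y_1,\dots,y_N)$ a point $\eta(w,\yb)\in\Y$ with
\begin{equation}\label{eq:mix}
d\big(\eta(w,\yb),y_i\big)\le C\Big(\sum_{j=1}^N w_j\,d(y_i,y_j)^p\Big)^{1/p},\qquad i=1,\dots,N,
\end{equation}
where $C$ and $p$ do not depend on $N$. They prove that \emph{geometric transformers}, which feed the output of a neural network into $\eta$, approximate every H\"older map from a compact Euclidean set into $\Y$.

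The definition does not ask $\eta$ to be continuous, so the predictions of the model may jump. One can hope that \eqref{eq:mix} is strong enough for such jumps to be removable. In general it is not, since choosing the most central anchor satisfies \eqref{eq:mix} with $C=2$ in \emph{every} metric space. Any geometric content of the definition therefore lies in the value of $C$. This leads to our question:
\begin{center}
\emph{Which constants $C\in[1,2]$ force a continuous mixing function to exist?}
\end{center}
For complete spaces and every $p\ge1$, the answer is:
\begin{center}
\emph{The constant $C=1$ does, and no larger constant does.}
\end{center}
Table~\ref{tab} summarizes the results in terms of the infimum $\mix_p(\Y)$ of the admissible constants.

\begin{table}[ht]
\centering
\caption{What the mixing constant implies for a complete space.}\label{tab}
\small
\begin{tabular}{@{}lll@{}}
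\toprule
\textbf{Hypothesis}&\textbf{Conclusion}&\textbf{Result}\\
\midrule
$\mix_p=1$ & absolute retract, continuous mixing function & Theorem~\ref{thm:sharp}\\
$\mix_p^{2p}<1+1/n$ & continuous transformers are universal on $\R^n$ & Theorem~\ref{thm:finite}\\
$\mix_p\le1+\eps$ & all of the above can fail, once $n$ is large & Theorem~\ref{thm:nogap}\\
$\mix_p\le2$ & nothing, since this always holds & Proposition~\ref{prop:two}\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Convexity in Metric Spaces}
The case $C=p=1$ has a long history. Points that satisfy Jensen's inequality for all distance functions are means in the sense of Doss \cite{Doss}, and the two-point version of the inequality defines the convex metric spaces of Takahashi \cite{Takahashi}. These are a standard setting for the fixed point theory of nonexpansive maps; see \cite{Vlasic} for a recent comparison with other notions of convexity. Once means are known to vary continuously, Dugundji's argument \cite{Dugundji} yields topological conclusions. Accordingly, the theorems of Schauder type that we know of in this setting assume more than Takahashi's inequality: uniqueness of three-point means \cite{Talman}, continuous midpoints \cite{Horvath}, or nonpositive curvature \cite{NR}. In the same spirit, the approximation theory of \cite{KLLHD} avoids topological obstructions by randomizing its outputs or by assuming a barycenter map.

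The closest results that produce continuity from a pure existence hypothesis are those of Uspenskij \cite{Uspenskij} and Niemiec \cite{Niemiec}. The former shows that the Urysohn space is an absolute retract. The latter shows the same for every complete space in which finitely many open balls have a common point whenever $d(y_i,y_j)<r_i+r_j$ for their centers and radii. That hypothesis already fails in the Euclidean plane. Theorem~\ref{thm:sharp} contains both statements, and it covers all complete Takahashi convex spaces. To the best of our knowledge, even the contractibility of the latter was not known.

The negative half of the answer contrasts with Michael's theorem \cite{Michael} that closed $\alpha$-paraconvex subsets of Banach spaces are absolute retracts for every $\alpha<1$. That relaxation of convexity is stable uniformly in the dimension, whereas \eqref{eq:mix} is not. We know of no earlier example of this instability.

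Several of our tools are borrowed. Bregman and Incerti-Medici \cite{BIM} shrink simplices by iterated barycentric subdivision, using barycenters chosen relative to finite sets. They assume a contraction factor, whereas we derive one by applying \eqref{eq:mix} twice. We pass from spheres to general domains by the nerve argument behind Toru\'nczyk's criterion \cite{Torunczyk}, as in \cite{Uspenskij}. In the counterexample we return to a sphere along an unused coordinate, a device familiar from Kakutani's fixed point free map of the Hilbert ball \cite{Kakutani}. The work there lies in making finitely many coordinates suffice at all scales.

\subsection*{Organization of Paper}
Section~\ref{s:prelim} collects background. Section~\ref{s:sharp} treats the constant one, and Section~\ref{s:near} treats constants close to one. Section~\ref{s:examples} gives examples, and Section~\ref{s:discussion} lists what remains open. All proofs are in Section~\ref{s:proofs}.

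\section{Preliminaries}\label{s:prelim}

\subsection{Mixing Functions and Geometric Transformers}
Throughout, $(\Y,d)$ is a non-empty metric space, $p\in[1,\infty)$, and $\Ball(y,r)$ is an open ball. We write $\Delta_N$ for the simplex of probability vectors in $\R^N$. Its $n$-skeleton $\Delta_N^{(n)}$ consists of the vectors with at most $n+1$ non-zero entries. For $w\in\Delta_N$ and $\yb\in\Y^N$, put
\[
R_i(w,\yb)=\Big(\sum_{j=1}^N w_j\,d(y_i,y_j)^p\Big)^{1/p}.
\]

\begin{definition}[{Mixing Function \cite[Definition 3.1]{AKP}}]
Let $C\ge1$. A \emph{$(p,C)$-mixing function} is a map $\eta:\bigcup_N(\Delta_N\times\Y^N)\to\Y$ such that $d(\eta(w,\yb),y_i)\le C\,R_i(w,\yb)$ for all $N$, $w$, $\yb$ and all $i\le N$.
\end{definition}

We call $\eta$ \emph{$n$-continuous} if $\eta(\cdot,\yb)$ is continuous on $\Delta_N^{(n)}$ for all $N$ and $\yb$. Following \cite[Definition 3.7]{AKP}, a \emph{geometric transformer} is a map
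\[
\R^n\ni x\mapsto\eta\big(\Pi_{\Delta_N}(\hat f(x)),\yb\big)\in\Y .
\]
Here $\hat f:\R^n\to\R^N$ is a feedforward network, for us with ReLU activation, and $\Pi_{\Delta_N}$ is the projection onto the simplex. The anchors are taken from a fixed dense set $\mathscr Q\subseteq\Y$, namely the range of the quantization maps of \cite{AKP}. Every continuous piecewise affine map with finitely many pieces is a ReLU network \cite{ABMM}.

\subsection{Topological Background}
A metric space is an \emph{absolute retract} if it is a retract of every metric space that contains it as a closed subset. We use the following standard facts.
\begin{enumerate}
\item[(T1)] Every open cover of a metric space has a locally finite open refinement and a locally finite closed refinement. There is also a locally finite partition of unity such that, for each point, the cozero sets containing that point all lie in one member of the cover \cite[Section 5.1]{Engelking}.
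\item[(T2)] Let $U$ be open in a compact polyhedron of dimension at most $n$. For every open cover of $U$, there is a locally finite triangulation of $U$, of dimension at most $n$, each of whose simplices lies in a member of the cover.
\item[(T3)] A retract of a Banach space is an absolute retract. An absolute retract is contractible, and each continuous self-map with relatively compact image has a fixed point \cite{Dugundji,GD}.
\item[(T4)] An upper semicontinuous set-valued self-map of a compact absolute retract has a fixed point if its values are non-empty, compact and contractible \cite{EM}.
\end{enumerate}

\section{Sharp Case -- Automatic Continuity}\label{s:sharp}

\subsection{The Mixing Constant}

\begin{definition}[Mixing Constant]
The \emph{mixing constant} $\mix_p(\Y)$ is the infimum of all $C\ge1$ for which $\Y$ has a $(p,C)$-mixing function.
\end{definition}

By H\"older's inequality, $\mix_p(\Y)$ is non-increasing in $p$. It is always finite.

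\begin{proposition}[Every Metric Space Has a Mixing Function]\label{prop:two}
Every metric space has a $(p,2)$-mixing function. The constant $2$ cannot be lowered for any $p$.
\end{proposition}

\subsection{Main Result -- Mixing Constant One Forces Continuity}
The next theorem makes no regularity assumption on the given mixing functions, and no separability or compactness assumption on $\Y$.

\begin{theorem}[Automatic Continuity]\label{thm:sharp}
Let $\Y$ be a complete metric space with $\mix_p(\Y)=1$.
\begin{enumerate}
\item[(i)] $\Y$ is an absolute retract.
\item[(ii)] For every $C>1$, there is a $(p,C)$-mixing function that is jointly continuous on each $\Delta_N\times\Y^N$.
\item[(iii)] If $\Y$ has a $(p,1)$-mixing function, then it has one for which each map $\eta(\cdot,\yb):\Delta_N\to\Y$ is H\"older continuous with exponent $1/(pN\ln(2N))$.
\end{enumerate}
\end{theorem}

A \emph{Takahashi convex structure} on $\Y$ is any map $W:\Y\times\Y\times[0,1]\to\Y$ with
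\[
d(W(x,y,t),u)\le t\,d(x,u)+(1-t)\,d(y,u)\qquad\text{for all }x,y,u,t.
\]
A subset is \emph{convex} if it is closed under $W$.

\begin{corollary}[Schauder and Kakutani Theorems in Takahashi Spaces]\label{cor:takahashi}
Let $\Y$ be complete. Suppose that for all $x,y\in\Y$ there is $m\in\Y$ with
\begin{equation}\label{eq:midpoint}
d(m,u)^p\le\tfrac12 d(x,u)^p+\tfrac12 d(y,u)^p\qquad\text{for all }u\in\Y.
\end{equation}
Then $\Y$ is an absolute retract, and every continuous self-map of $\Y$ with relatively compact image has a fixed point.

This applies to every complete space with a Takahashi convex structure. If such a space is compact, then every upper semicontinuous set-valued self-map with non-empty closed convex values has a fixed point.
\end{corollary}

\section{Nearly Sharp Case -- Dependence on the Dimension}\label{s:near}

\subsection{Fixed Input Dimension}
A transformer on $\R^n$ only needs to attend to $n+1$ anchors at a time. For this reason, continuity on the $n$-skeleton is enough.

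\begin{proposition}[Continuous Transformers]\label{prop:GT}
Let $\eta$ be an $n$-continuous $(p,C)$-mixing function on $\Y$. Let $\X\subseteq\R^n$ be compact, and let $f:\X\to\Y$ be continuous with modulus of continuity $\omega$. For every $h\in(0,1]$ there is a geometric transformer $\hat\rho$ with $O(h^{-n})$ anchors which is continuous on all of $\R^n$ and satisfies
\[
\sup_{x\in\X}d(f(x),\hat\rho(x))\le(1+2C)\big(\omega(2h)+h\big).
\]
\end{proposition}

\begin{theorem}[Automatic Continuity in Fixed Dimension]\label{thm:finite}
Let $n\ge1$, and let $\Y$ be complete with $\mix_p(\Y)^{2p}<1+1/n$. Then $\Y$ is $(n-1)$-connected, and it has an $n$-continuous $(p,C)$-mixing function, where $C$ depends only on $n$, $p$ and $\mix_p(\Y)$. In particular, Proposition~\ref{prop:GT} applies to $\Y$.
\end{theorem}

\subsection{Main Result -- There Is No Dimension-Free Threshold}
The margin in Theorem~\ref{thm:finite} vanishes as $n\to\infty$. This cannot be avoided, even for compact subsets of finite-dimensional normed spaces.

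\begin{theorem}[Failure for Every Constant Above One]\label{thm:nogap}
For every $\eps\in(0,\frac12)$ there are $n\in\mathbb N$, $s\in(1,2]$ and a non-empty compact set $\Y\subseteq(\R^n,\|\cdot\|_s)$ with the following properties.
\begin{enumerate}
\item[(i)] $\mix_p(\Y)\le1+\eps$ for every $p\ge1$.
\item[(ii)] $\Y$ has an isometry of finite order without fixed points, and $\Y$ is not contractible.
\item[(iii)] There is $\delta>0$ such that $\sup_{x\in\Y}\|g(x)-x\|_s\ge\delta$ for every continuous $g:\R^n\to\Y$.
\item[(iv)] No mixing function on $\Y$ is $n$-continuous, whatever its exponent and constant.
\end{enumerate}
One can take $\ln n\le c\,\eps^{-2}\ln^3(1/\eps)$, where $c$ is an absolute constant. If (i) is only required for $p\ge2$, one can take $s=2$ and $n\le c\,\eps^{-11}$.
\end{theorem}

By (iii), no continuous $\Y$-valued model on $\R^n$, of any architecture, approximates the identity of $\Y$. When measured by the order of the isometry, the Euclidean examples are optimal up to a constant factor.

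\begin{proposition}[Sharp Rate for Periodic Isometries]\label{prop:periodic}
Let $q\ge3$. Let $\mix^*(q)$ be the infimum of $\mix_2(\Y)$ over all compact $\Y$ that have a fixed point free isometry $\tau$ with $\tau^q=\operatorname{id}$. Then
\[
1+\frac1{4q}\le\mix^*(q)\le1+\frac{16}{2q-1}.
\]
\end{proposition}

\section{Examples of Spaces with Mixing Constant One}\label{s:examples}

Convex subsets of normed spaces, CAT(0) spaces and $p$-Wasserstein spaces all satisfy \eqref{eq:midpoint}. In these cases a continuous mean is available from the start. The following examples come with no such mean. We will use a simple observation repeatedly: if $R_i(w,\yb)=0$ for some $i$, then all anchors of positive weight equal $y_i$, and $y_i$ satisfies \eqref{eq:mix} with $C=1$.

\begin{example}[Dense Subspaces and Completions]\label{ex:dense}
A metric space and any dense subspace have the same mixing constant. Indeed, when all $R_i$ are positive, strict inequalities $d(z,y_i)<CR_i$ survive small perturbations of $z$ and of the anchors. In particular $\mix_1(\mathbb Q)=1$, so completeness is needed in Theorem~\ref{thm:sharp}.
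\end{example}

\begin{example}[Spaces with a Ball Intersection Property]
For $p=1$ one always has $d(y_i,y_j)\le R_i+R_j$. Under Niemiec's hypothesis from Section~\ref{s:intro}, the balls $\Ball(y_i,CR_i)$ therefore have a common point whenever $C>1$ and all $R_i>0$. So $\mix_1=1$ for these spaces, which include hyperconvex spaces and the Urysohn space.
\end{example}

\begin{example}[Independent Sampling]
Start from any metric space $\Y_0$. Let $\Y_{k+1}$ be the set of finitely supported probability measures on $\Y_k$, with
\[
d(\mu,\nu)=\iint d(x,y)\,\mu(dx)\,\nu(dy)\quad\text{for }\mu\ne\nu,\qquad d(\mu,\mu)=0.
\]
This is a metric, and Dirac masses embed $\Y_k$ isometrically in $\Y_{k+1}$. For anchors in $\Y_k$, the point $\sum_jw_j\delta_{y_j}\in\Y_{k+1}$ satisfies \eqref{eq:mix} with $C=p=1$. This rule is discontinuous at every $w$ for which the measure is not a Dirac mass, because such measures are isolated in $\Y_{k+1}$. Nevertheless, Example~\ref{ex:dense} and Theorem~\ref{thm:sharp} show that the completion of $\bigcup_k\Y_k$ is an absolute retract.
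\end{example}

\section{Discussion}\label{s:discussion}

We have determined the dimension-free threshold exactly, but not the rate at which it is approached. Let $\eps_p(n)$ be the largest $\eps$ such that every complete space with $\mix_p<1+\eps$ has an $n$-continuous mixing function. For large $n$, Theorems~\ref{thm:finite} and~\ref{thm:nogap} give
\[
\frac{1}{2p(n+1)}\le\eps_p(n)\le
\begin{cases}
c\,n^{-1/11},&p\ge2,\\[2pt]
c\,(\ln\ln n)^{3/2}(\ln n)^{-1/2},&1\le p<2.
\end{cases}
\]
We have not optimized the exponent $11$, and we do not know whether the decay is polynomial for $p=1$. We also leave open whether the mixing function in Theorem~\ref{thm:sharp}(iii) can be made continuous in the anchors while keeping $C=1$.

\section{Proofs}\label{s:proofs}

We write $\rho=d^p$. Let $\mu$ be a finitely supported probability measure on $\Y$, and let $T\subseteq\Y$. We call $z\in\Y$ a \emph{$K$-mean of $\mu$ relative to $T$} if
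\[
\rho(z,y)\le K\int\rho(x,y)\,\mu(dx)\qquad\text{for all }y\in T.
\]
We call $K\ge1$ \emph{admissible} if such a point exists for every $\mu$ and every finite $T$. The points of $T$ can be listed as anchors of weight zero. Hence $K$ is admissible if and only if $\Y$ has a $(p,K^{1/p})$-mixing function. In particular, every $K>\mix_p(\Y)^p$ is admissible.

\subsection{Proofs for the Sharp Case}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $\eta_0(w,\yb)=y_k$, where $k$ is the first index minimizing $R_k(w,\yb)$. By Minkowski's inequality, $d(y_k,y_i)\le R_k+R_i\le2R_i$.

For optimality, take $2m$ points arranged in pairs, with distance $2$ within a pair and distance $1$ otherwise. With all points as anchors and uniform weights, $R_i^p=(2m-2+2^p)/(2m)$, which tends to $1$. On the other hand, every point is at distance $2$ from some anchor.
\end{proof}

The next lemma is the source of all continuity in this paper. The idea is that the means of two nested faces are closer than the largest edge, because some terms in the double average over their vertices vanish.

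\begin{lemma}[Subdivision]\label{lem:subdiv}
Let $\Y$ be complete and $n\ge1$. Let $K_1,K_2,\dots\le K$ be admissible, and suppose that $\lambda=K^2n/(n+1)<1$. Put $\Gamma=(1-\lambda^{1/p})^{-1}$. Let $\NN$ be a locally finite simplicial complex of dimension at most $n$, and let $T\subseteq\Y$ be finite.

Then every map $g$ from the vertices of $\NN$ to $\Y$ has a continuous extension $g:|\NN|\to\Y$ with the following properties. Let $\sigma$ be a simplex with vertices $v_j$, let $x=\sum_jw_jv_j\in\sigma$, and let $D_\sigma=\max_{i,j}d(g(v_i),g(v_j))$.
\begin{enumerate}
\item[(a)] $d(g(x),g(v_j))\le\Gamma D_\sigma$ for every $j$.
\item[(b)] If $\kappa=\prod_tK_t$ is finite, then $\rho(g(x),y)\le\kappa\sum_jw_j\rho(g(v_j),y)$ for all $y\in T$.
\item[(c)] On $\sigma$, the map $g$ is H\"older continuous with exponent $\ln(1/\lambda)/(p\ln(2n+2))$.
\end{enumerate}
\end{lemma}

\begin{proof}
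Let $\NN_t$ be the $t$-th barycentric subdivision of $\NN=\NN_0$. We identify a simplex $F$ with its vertex set and denote its barycenter by $b_F$.

\smallskip\noindent\textbf{Step 1 -- Values at the New Vertices:}
Suppose that $g$ is defined on the vertices of $\NN_{t-1}$. Go through the simplices $F$ of $\NN_{t-1}$ in order of increasing dimension. Let $g(b_F)$ be a $K_t$-mean of $|F|^{-1}\sum_{u\in F}\delta_{g(u)}$ relative to the set
\[
T\ \cup\ \{g(v):F\cup\{v\}\in\NN_{t-1}\}\ \cup\ \{g(b_{F'}):\emptyset\ne F'\subsetneq F\},
\]
which is finite by local finiteness. If $F$ is a vertex, we keep the old value, which is such a mean.

\smallskip\noindent\textbf{Step 2 -- Contraction of Edges:}
Every edge of $\NN_t$ joins $b_F$ to $b_G$ for some simplices $F\subsetneq G$ of $\NN_{t-1}$. We use the defining inequality first for $G$ and then for $F$:
\[
\rho(g(b_G),g(b_F))\le\frac K{|G|}\sum_{v\in G}\rho(g(v),g(b_F))
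\le\frac{K^2}{|F||G|}\sum_{v\in G}\sum_{u\in F}\rho(g(v),g(u)).
\]
The $|F|$ terms with $u=v$ vanish, and $|G|\le n+1$. So the right-hand side is at most $\lambda\max_{u,v\in G}\rho(g(u),g(v))$. By induction,
\begin{equation}\label{eq:edges}
d(g(u),g(v))\le\lambda^{t/p}D_\sigma\quad\text{for every edge $\{u,v\}$ of $\NN_t$ contained in $\sigma$.}
\end{equation}

\smallskip\noindent\textbf{Step 3 -- Passing to the Limit:}
For $x\in\sigma$, let $G_t(x)$ be the smallest simplex of $\NN_t$ containing $x$, and let $x_t$ be its barycenter. Every vertex of $G_t(x)$ is equal or adjacent to $x_t$ in $\NN_{t+1}$. Moreover, $x_t$ is a vertex of $G_{t+1}(x)$. By \eqref{eq:edges}, the sequence $g(x_t)$ is Cauchy, and we define $g(x)$ to be its limit. This agrees with the values already chosen, and
\begin{equation}\label{eq:tail}
d(g(x),g(v))\le\Gamma\lambda^{(t+1)/p}D_\sigma\quad\text{for every vertex $v$ of $G_t(x)$.}
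\end{equation}
Taking $t=0$ gives (a), since $1+\Gamma\lambda^{1/p}=\Gamma$.

For (b), fix $y\in T$. The function $a(x)=\sum_jw_j\rho(g(v_j),y)$ is affine on $\sigma$. By induction on $t$, we get $\rho(g(v),y)\le K_1\cdots K_t\,a(v)$ for every vertex $v\in\sigma$ of $\NN_t$. Now let $t\to\infty$ along $x_t\to x$.

\smallskip\noindent\textbf{Step 4 -- H\"older Continuity:}
Suppose that the barycentric coordinates of $x$ in $\NN_t$ are $w_{(1)}\ge w_{(2)}\ge\cdots$. Then its coordinates in $\NN_{t+1}$ are $k(w_{(k)}-w_{(k+1)})$ for $k\le n+1$, where $w_{(n+2)}=0$. On each simplex of $\NN_{t+1}$, this is a linear map of $\ell^1$-norm at most $2n+2$. Since $\sigma$ is convex, the coordinate vector of $x\in\sigma$ in $\NN_t$ is a $(2n+2)^t$-Lipschitz function of $w$ for the $\ell^1$-norms.

Probability vectors with disjoint supports are at distance $2$. So if $\|w-w'\|_1\le(2n+2)^{-t}$, then $G_t(x)$ and $G_t(x')$ share a vertex, and \eqref{eq:tail} gives
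\[
d(g(x),g(x'))\le2\Gamma\lambda^{(t+1)/p}D_\sigma .
\]
Together with (a), this proves (c). Being continuous on every simplex, $g$ is continuous.
\end{proof}

\begin{lemma}[Filling Spheres]\label{lem:fill}
Let $\Y$ be complete with $\mix_p(\Y)^{2p}<1+1/n$, and let $S$ be an $n$-simplex. Then every continuous $f:\partial S\to\Y$ extends continuously to $S$. If $\mix_p(\Y)=1$ and $f$ takes values in a finite intersection $D$ of open balls, then the extension can be chosen with values in $D$.
\end{lemma}

\begin{proof}
By (T2), triangulate the interior of $S$ so that $\operatorname{diam}\sigma\le\dist(\sigma,\partial S)$ for every simplex $\sigma$. At a vertex $v$, set $g(v)=f(\pi(v))$, where $\pi(v)$ is a nearest point of $\partial S$. Extend $g$ to the interior by Lemma~\ref{lem:subdiv}, with all $K_t$ equal to an admissible $K$ such that $K^2<1+1/n$. If $x\to u\in\partial S$, then $\pi(v)\to u$ for all vertices $v$ of a simplex containing $x$. By Lemma~\ref{lem:subdiv}(a), $g(x)\to f(u)$. So $g$ extends $f$ continuously.

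Now let $\mix_p(\Y)=1$ and $D=\bigcap_i\Ball(y_i,r_i)$. By compactness, there is $\kappa\in(1,1+1/n)$ with $\kappa\max_u\rho(f(u),y_i)<r_i^p$ for all $i$. Repeat the construction with $K_t=\kappa^{2^{-t}}$, $K=\sqrt\kappa$, and $T$ the set of centers. By Lemma~\ref{lem:subdiv}(b), $g$ takes values in $D$.
\end{proof}

\begin{lemma}[Gluing]\label{lem:glue}
Let $\Y$ be complete with $\mix_p(\Y)=1$, and let $\VV$ be a locally finite open cover of a metric space $X$. For each $V\in\VV$, let $D_V\subseteq\Y$ be a finite intersection of open balls. Suppose that $\bigcap_{V\ni x}D_V\neq\emptyset$ for all $x\in X$. Then there is a continuous $g:X\to\Y$ with $g(x)\in\bigcup_{V\ni x}D_V$ for all $x$.
\end{lemma}

\begin{proof}
Take a partition of unity $(\varphi_a)$ as in (T1), with cozero sets $W_a$. Let $\NN$ be the nerve of $(W_a)$, with the weak topology. For a simplex $\sigma$ of $\NN$, put
\[
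\VV_\sigma=\Big\{V\in\VV:\bigcup_{a\in\sigma}W_a\subseteq V\Big\},\qquad D(\sigma)=\bigcap_{V\in\VV_\sigma}D_V.
\]
The family $\VV_\sigma$ is non-empty by (T1). Its members have a common point, so it is finite and $D(\sigma)\ne\emptyset$. If $\sigma'\subseteq\sigma$, then $D(\sigma')\subseteq D(\sigma)$.

Send each vertex $\sigma$ to a point of $D(\sigma)$, and extend over the skeleta one simplex at a time by Lemma~\ref{lem:fill}. This gives a continuous $G:|\NN|\to\Y$ with $G(\sigma)\subseteq D(\sigma)$ for all $\sigma$. The map $x\mapsto(\varphi_a(x))_a$ into $|\NN|$ is continuous, since locally it takes values in a finite subcomplex. Let $g$ be its composition with $G$. For $x\in X$, let $\sigma=\{a:x\in W_a\}$. Every $V\in\VV_\sigma$ then satisfies $x\in V$ and $g(x)\in D_V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\hfill

\noindent\textbf{Step 1 -- The Retraction:}
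Embed $\Y$ isometrically in a Banach space $E$. It is closed there, because it is complete. Put $\delta(x)=\dist(x,\Y)$. Let $\VV$ be a locally finite open refinement of the cover of $E\setminus\Y$ by the balls with center $x$ and radius $\delta(x)/2$. For $V\in\VV$, let $x_V$ be the center of such a ball containing $V$, and put $\delta_V=\delta(x_V)$. Choose $y_V\in\Y$ with $\|y_V-x_V\|<2\delta_V$, and set $D_V=\Ball(y_V,6\delta_V)\subseteq\Y$.

For $x\in V$, we have $\delta_V/2\le\delta(x)\le3\delta_V/2$ and $\|x-y_V\|<5\delta_V/2$. So any $y\in\Y$ with $\|x-y\|<2\delta(x)$ lies in $D_V$ for all $V\ni x$. Lemma~\ref{lem:glue} gives a continuous $g:E\setminus\Y\to\Y$ with $\|g(x)-x\|\le17\delta(x)$. Extended by the identity on $\Y$, this is a continuous retraction. Now (i) follows from (T3).

\smallskip\noindent\textbf{Step 2 -- Joint Continuity:}
Fix $N$ and $C>1$. Let $X$ be the open set of all $x=(w,\yb)\in\Delta_N\times\Y^N$ with $\min_iR_i(x)>0$. For $x\in X$, the set
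\[
\Phi(x)=\bigcap_{i=1}^N\Ball\big(y_i,CR_i(x)\big)
\]
is non-empty, since $\mix_p(\Y)<C$. The sets $\{x\in X:z\in\Phi(x)\}$, for $z\in\Y$, form an open cover of $X$. By (T1), there are a locally finite closed cover $(A_a)$ of $X$ and points $z_a$ such that $z_a\in\Phi(x)$ for all $x\in A_a$. The set $F(x)=\{z_a:x\in A_a\}$ is a non-empty finite subset of $\Phi(x)$. Hence there is $C_x<C$ with
\[
F(x)\subseteq D_x:=\bigcap_{i=1}^N\Ball\big(y_i,C_xR_i(x)\big).
\]
Each $x\in X$ has an open neighborhood $U_x\subseteq X$ such that $F(x')\subseteq F(x)$ and $D_x\subseteq\Phi(x')$ for all $x'\in U_x$. Let $\VV$ be a locally finite open refinement of $(U_x)$. For $V\in\VV$, put $D_V=D_x$ for some $x$ with $V\subseteq U_x$. Then $F(x')\subseteq D_V\subseteq\Phi(x')$ whenever $x'\in V$. Lemma~\ref{lem:glue} gives a continuous $\eta:X\to\Y$ with $\eta(x)\in\Phi(x)$.

If $R_i(x)=0$ for some $i$, set $\eta(x)=y_i$. As observed in Section~\ref{s:examples}, this is well defined, and \eqref{eq:mix} now holds everywhere. If $x'\to x$ and $R_i(x)=0$, then $d(\eta(x'),y_i')\le CR_i(x')\to0$. So $\eta$ is also continuous at these points, which proves (ii).

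\smallskip\noindent\textbf{Step 3 -- The Exact Constant:}
Fix $N\ge2$ and $\yb\in\Y^N$. Apply Lemma~\ref{lem:subdiv} to the simplex $\Delta_N$, with $n=N-1$, $g(e_j)=y_j$, $T=\{y_1,\dots,y_N\}$ and $K_t=K=1$. Set $\eta(\cdot,\yb)=g$. Part (b) of the lemma is \eqref{eq:mix} with $C=1$. Part (c) gives the stated exponent, because $\ln(1/\lambda)\ge1/N$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:takahashi}]
Iterating \eqref{eq:midpoint} gives a $1$-mean, relative to all of $\Y$, of every finitely supported measure with dyadic weights. For any finitely supported $\mu$ and any $K>1$, there is a probability measure $\mu'\le K\mu$ with dyadic weights. Hence $\mix_p(\Y)=1$, and Theorem~\ref{thm:sharp} and (T3) apply.

A Takahashi convex structure gives \eqref{eq:midpoint} with $p=1$. A non-empty closed convex subset of a complete Takahashi space is again such a space, so it is contractible. The last claim now follows from (T4).
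\end{proof}

\subsection{Proofs for Fixed Input Dimension}

\begin{proof}[Proof of Proposition~\ref{prop:GT}]
Triangulate a cube containing $\X$ by simplices of diameter at most $h$, with vertices $v_1,\dots,v_N$ and $N=O(h^{-n})$. Let $\hat f(x)$ be the vector of barycentric coordinates of the projection of $x$ onto the cube. This map is continuous and piecewise affine, so it is a ReLU network. It takes values in $\Delta_N^{(n)}$.

Let $x_j\in\X$ be a nearest point to $v_j$, and choose $y_j\in\mathscr Q$ within distance $h$ of $f(x_j)$. Then $\hat\rho=\eta(\hat f(\cdot),\yb)$ is a continuous geometric transformer. If $x\in\X$ and $\hat f_j(x)>0$, then $|x-x_j|\le2h$, and so $d(y_j,f(x))\le e:=\omega(2h)+h$. For such an index, \eqref{eq:mix} gives $d(\hat\rho(x),y_j)\le2Ce$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Lemma~\ref{lem:fill}, applied in dimensions $1,\dots,n$, shows that $\Y$ is $(n-1)$-connected. Fix $K>\mix_p(\Y)^p$ with $K^2<1+1/n$, and let $\Gamma$ be as in Lemma~\ref{lem:subdiv}.

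Fix $\yb\in\Y^N$, and let $U=\{w\in\Delta_N^{(n)}:\min_iR_i(w)>0\}$. By (T2), triangulate $U$ so that $R_i(v)\le2R_i(w)$ for all $i$, whenever $v$ and $w$ lie in a common simplex. At each vertex $v$, set $g(v)=\eta_0(v,\yb)$, with $\eta_0$ from the proof of Proposition~\ref{prop:two}. Extend $g$ to $U$ by Lemma~\ref{lem:subdiv}.

Let $w$ lie in a simplex $\sigma$, and let $i\le N$. Every vertex $v$ of $\sigma$ satisfies $d(g(v),y_i)\le4R_i(w)$. Hence $D_\sigma\le8R_i(w)$, and
\[
d(g(w),y_i)\le(4+8\Gamma)R_i(w).
\]
Set $\eta(\cdot,\yb)=g$ on $U$, and $\eta(\cdot,\yb)=\eta_0(\cdot,\yb)$ on $\Delta_N\setminus U$. This is a $(p,4+8\Gamma)$-mixing function. Its restriction to $\Delta_N^{(n)}$ is continuous on the relatively open set $U$. At the remaining points some $R_i$ vanishes, and continuity follows from \eqref{eq:mix}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:nogap} and Proposition~\ref{prop:periodic}}

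Fix $s=1+\theta\in(1,2]$ and an integer $q\ge3$. Put $k=q-\frac12$ and $\beta=k^\theta$, and assume that $\beta\ge2$. Define
\begin{equation}\label{eq:param}
\gamma=\frac{\theta}{128q^2},\qquad r_*=\Big(\frac{\gamma}{2\beta^{1+1/s}}\Big)^{s/\theta}\le\gamma,\qquad L=\Big\lceil\frac{\beta^{1+s}}{r_*}\Big\rceil.
\end{equation}
We work with $L\times q$ matrices $x$, with rows $x_1,\dots,x_L$, and write $\|\cdot\|$ for the entrywise $\ell^s$-norm. Our space is a convex body with the open unit ball removed:
\begin{equation}\label{eq:space}
\K=\Big\{x\in[0,\infty)^{L\times q}:\sum_{l=1}^L\|x_l\|_1^s\le\beta\Big\},\qquad\Y=\{x\in\K:\|x\|\ge1\}.
\end{equation}
The set $\Y$ is compact, and it contains the matrix units $e_{l,i}$.

Here is the idea. The linear average $m$ of points of $\Y$ lies in $\K$, but it may have a deficit $r=1-\|m\|^s>0$. Lemma~\ref{lem:jensen} shows that Jensen's inequality then holds with a slack of about $r$, which we spend on returning to $\Y$. If $r$ is not too small, we do this by placing a spike in an almost empty row. If $r$ is very small, a move of length $O(r)$ suffices, and this is negligible compared with $r^{1/s}$. The two regimes meet because the constant in the second move does not depend on $L$. That is where we use that $k$ is not an integer.

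\begin{lemma}[Slack in Jensen's Inequality]\label{lem:jensen}
Put $\kappa_s=1+2s-2^s$, so that $1\le\kappa_s\le s$ and $\kappa_2=1$. Let $X\ge0$ be a random variable with finitely many values and mean $m$. Then, for every $y\ge0$,
\[
|m-y|^s+\E X^s-m^s\le\kappa_s\,\E|X-y|^s.
\]
\end{lemma}

\begin{proof}
The case $y=0$ is clear, so by scaling let $y=1$. The function $\psi(x)=x^s-|x-1|^s$ is $C^1$ on $[0,\infty)$, and $\psi''(x)=s\theta(x^{s-2}-|x-1|^{s-2})$ for $x\ne0,1$. So $\psi$ is convex on $[0,\frac12]$ and concave on $[\frac12,\infty)$. Replace $\psi$ on $[0,\frac12]$ by its tangent line at $\frac12$, and call the resulting concave function $\tilde\psi$. The difference $\psi-\tilde\psi$ is non-negative and non-increasing. It vanishes on $[\frac12,\infty)$ and equals $s2^{1-s}-1$ at $0$. Therefore
\[
0\le\psi(x)-\tilde\psi(x)\le2^s(s2^{1-s}-1)|x-1|^s=(\kappa_s-1)|x-1|^s.
\]
Jensen's inequality for $\tilde\psi$ gives $\E\psi(X)\le\psi(m)+(\kappa_s-1)\E|X-1|^s$, which is the claim.
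\end{proof}

\begin{lemma}[Repairing a Small Deficit]\label{lem:small}
Let $m\in\K$ and $\|m\|^s=1-r$, where $0<r\le\gamma$. Then there is $z\in\Y$ with $\|z-m\|\le2\beta^{1/s}r/\gamma$.
\end{lemma}

\begin{proof}
\hfill

\noindent\textbf{Step 1 -- An Inequality for One Row:}
We claim that every $u\in[0,\infty)^q$ satisfies
\begin{equation}\label{eq:row}
s\|u\|_s^s\le\Big(\theta k-\frac{\theta}{32q}\Big)\|u\|_\infty^s+k^{-\theta}\|u\|_1^s.
\end{equation}
By homogeneity, assume that $\|u\|_\infty=1$, and put $t=\|u\|_1\in[1,q]$. We must show that
\[
\big[\theta k+k^{-\theta}t^s-st\big]+s\big[t-\|u\|_s^s\big]\ge\frac\theta{32q}.
\]
As a function of $t$, the first bracket vanishes at $k$ together with its derivative. Its second derivative is at least $\theta/q$ on $[1,q]$. So it is at least $\theta(t-k)^2/(2q)$. Since $u_i^\theta\le1-\theta(1-u_i)$, the second bracket is at least
\[
\theta\sum_iu_i(1-u_i)\ge\frac\theta2\sum_i\dist(u_i,\mathbb Z)\ge\frac\theta2\dist(t,\mathbb Z).
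\]
If $|t-k|\ge\frac14$, the first bound proves the claim. Otherwise $\dist(t,\mathbb Z)\ge\frac14$, and the second bound proves it.

\smallskip\noindent\textbf{Step 2 -- A Direction of Ascent:}
Put $S=\sum_l\|m_l\|_\infty^s$ and $a=1/(32q^2)$, so that $\gamma=\theta a/4$. Summing \eqref{eq:row} over the rows of $m$ gives
\[
s(1-r)\le\theta kS(1-a)+1.
\]
Since $sr\le\theta a/2$, it follows that $kS\ge(1-a/2)/(1-a)\ge1+a/2$.

Define a matrix $v$ as follows. Its row $l$ has the entry $(\beta/S)^{1/s}\|m_l\|_\infty$ at one position where $m_l$ is maximal, and zeros elsewhere. Then $v\in\K$ and $\|v\|^s=\beta$. With powers taken entrywise,
\[
\langle m^\theta,v\rangle=(kS)^{\theta/s}\ge1+\frac\theta s\ln\Big(1+\frac a2\Big)\ge1+\frac\gamma s.
\]
Let $z=m+(r/\gamma)(v-m)$, which lies in $\K$. The function $\|\cdot\|^s$ is convex, and its gradient at $m$ is $sm^\theta$. Hence
\[
\|z\|^s\ge1-r+\frac{sr}\gamma\big(\langle m^\theta,v\rangle-\|m\|^s\big)\ge1.
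\]
So $z\in\Y$. Finally, $\|v-m\|\le2\beta^{1/s}$.
\end{proof}

\begin{lemma}[Nearly Exact Means]\label{lem:means}
For every finitely supported probability measure $\mu$ on the space $\Y$ in \eqref{eq:space}, there is $z\in\Y$ with
\[
\|z-y\|\le\Big(1+\frac8\beta\Big)\Big(\kappa_s\int\|x-y\|^s\mu(dx)\Big)^{1/s}\qquad\text{for all }y\in\Y.
\]
\end{lemma}

\begin{proof}
Let $m=\int x\,\mu(dx)\in\K$ and $r=1-\|m\|^s$. If $r\le0$, take $z=m$. So let $0<r\le1$, and put
\[
R(y)=\big(\|m-y\|^s+r\big)^{1/s}\ge r^{1/s}.
\]
Sum Lemma~\ref{lem:jensen} over all entries and use that $\|x\|\ge1$ on $\Y$. This gives $R(y)^s\le\kappa_s\int\|x-y\|^s\mu(dx)$. It therefore suffices to find $z\in\Y$ with $\|z-y\|\le R(y)+8r^{1/s}/\beta$ for all $y\in\Y$.

\smallskip\noindent\textit{Case 1: $r\le r_*$.}
Take $z$ from Lemma~\ref{lem:small}. By \eqref{eq:param},
\[
\|z-m\|\le r^{1/s}\cdot\frac{2\beta^{1/s}r_*^{\theta/s}}{\gamma}=\frac{r^{1/s}}\beta,
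\]
and the triangle inequality concludes.

\smallskip\noindent\textit{Case 2: $r>r_*$.}
Some row $l$ satisfies $\|m_l\|_1^s\le\beta/L\le r/\beta^s$. Let $m'$ be $m$ with this row replaced by zero, and let $r'=1-\|m'\|^s\le1$. Then
\[
\|m-m'\|\le r^{1/s}/\beta,\qquad r\le r'\le(1+1/\beta)\,r.
\]
Define $h>0$ and $b\in[0,1]$ by
\[
h^s=\frac{\beta r'}{\beta-1},\qquad b^s=1-\frac{r'}{\beta-1},
\]
and set $z=b\,m'+h\,e_{l,1}$. The two summands occupy different rows. Hence
\[
\sum_j\|z_j\|_1^s\le b^s\beta+h^s=\beta,\qquad
\|z\|^s=b^s(1-r')+h^s\ge1-r'-\frac{r'}{\beta-1}+h^s=1.
\]
So $z\in\Y$.

Let $z'=m'+h\,e_{l,1}$ and $y\in\Y$. Since $y_{l,1}\ge0$, we have $|h-y_{l,1}|^s\le h^s+y_{l,1}^s$. With Minkowski's inequality, this gives
\[
\|z'-y\|\le\big(\|m'-y\|^s+h^s\big)^{1/s}\le R(y)+\|m-m'\|+(h-r^{1/s}).
\]
Now $r\le h^s\le\frac{\beta+1}{\beta-1}r$ and $\beta\ge2$, so $0\le h-r^{1/s}\le4r^{1/s}/\beta$. Finally,
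\[
\|z-z'\|\le1-b\le1-b^s=\frac{r'}{\beta-1}\le\frac{3r^{1/s}}\beta.
\]
The three error terms add up to at most $8r^{1/s}/\beta$.
\end{proof}

To reach $p=1$, we take $s$ close to $1$ and discard outliers before averaging.

\begin{lemma}[Trimming]\label{lem:trim}
Let $s=1+\theta\in(1,2)$. Suppose that in a metric space, every finitely supported probability measure $\nu$ has a point $z$ with $d(z,y)\le C(\int d(x,y)^s\nu(dx))^{1/s}$ for all $y$. Then every finitely supported probability measure $\mu$ has a point $z$ with
\[
d(z,y)\le C\,\frac{(5/\theta)^\theta}{1-\theta}\int d(x,y)\,\mu(dx)\qquad\text{for all }y.
\]
\end{lemma}

\begin{proof}
Choose $x_0$ in the support of $\mu$ to minimize $r_0=\int d(x,x_0)\mu(dx)$. Let $\nu$ be $\mu$ conditioned on $\{d(\cdot,x_0)\le r_0/\theta\}$. By Markov's inequality, $\nu\le\mu/(1-\theta)$. Let $z$ be the point associated with $\nu$.

Fix $y$, and put $R=\int d(x,y)\mu(dx)$. Then $r_0\le\iint d(x,x')\,\mu(dx)\mu(dx')\le2R$, and $d(x_0,y)\le r_0+R\le3R$. So $d(x,y)\le5R/\theta$ on the support of $\nu$, and
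\[
\int d(x,y)^s\nu(dx)\le\Big(\frac{5R}\theta\Big)^\theta\frac R{1-\theta}=\frac{(5/\theta)^\theta}{1-\theta}R^s.
\]
The factor in front of $R^s$ exceeds $1$, so taking $s$-th roots gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogap}]
Let $\Y$ be as in \eqref{eq:space}, and let $n=Lq$.

\smallskip\noindent\textbf{Step 1 -- Choice of Parameters:}
For an integer $j\ge2$, take $\theta=1/j$ and $q=j^j+1$, so that $j\le\beta\le2j$. By Lemmas~\ref{lem:means} and~\ref{lem:trim},
\[
\mix_1(\Y)\le\Big(1+\frac8j\Big)\Big(1+\frac1j\Big)\frac{(5j)^{1/j}}{1-1/j}=1+O\Big(\frac{\ln j}j\Big).
\]
By \eqref{eq:param}, $\ln n=O(j^2\ln j)$. Taking $j$ of order $\eps^{-1}\ln(1/\eps)$ gives (i) and the first bound on $n$.

For $p\ge2$, take instead $s=2$ and any $q\ge3$. Then $\beta=q-\frac12$ and $\kappa_s=1$. By Lemma~\ref{lem:means} and \eqref{eq:param},
\begin{equation}\label{eq:euclid}
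\mix_2(\Y)\le1+\frac{16}{2q-1},\qquad n\le2^{16}q^{11}.
\end{equation}
Taking $q$ of order $1/\eps$ gives the second bound on $n$.

\smallskip\noindent\textbf{Step 2 -- The Isometry:}
Let $\tau$ permute the $q$ columns cyclically. It is an isometry of $\Y$ with $\tau^q=\operatorname{id}$. If $x\in\K$ is fixed by $\tau$, then each row of $x$ is constant, and
\[
\|x\|^s=q^{-\theta}\sum_l\|x_l\|_1^s\le(k/q)^\theta<1.
\]
So $\tau$ has no fixed point in $\Y$. Since $s$ is rational, $\Y$ is a compact semialgebraic set, and hence homeomorphic to a finite polyhedron. By the Lefschetz fixed point theorem, it is not contractible. This proves (ii).

\smallskip\noindent\textbf{Step 3 -- The Obstruction:}
Let $\delta=\min_{x\in\Y}\|\tau x-x\|>0$, and let $g:\R^n\to\Y$ be continuous. By Brouwer's theorem, $\tau\circ g:\K\to\Y\subseteq\K$ has a fixed point $x$, which lies in $\Y$. Then $\|g(x)-x\|=\|x-\tau x\|\ge\delta$. This proves (iii). Applying Proposition~\ref{prop:GT} to $\X=\Y$ and $f=\operatorname{id}$ shows that (iii) implies (iv).
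\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:periodic}]
The upper bound follows from \eqref{eq:euclid} and Step~2 above. For the lower bound, let $\Y$ and $\tau$ be as in the statement, and put $p=2$ and $K=\mix_2(\Y)^2$. Let $x$ minimize $D(x)=\max_j\rho(x,\tau^jx)$, so that $D(x)>0$. Let $\mu=q^{-1}\sum_{i=1}^q\delta_{\tau^ix}$.

For finite $T$ and $K'>K$, the $K'$-means of $\mu$ relative to $T$ form a non-empty closed set. These sets have the finite intersection property. By compactness, there is a $K$-mean $z$ of $\mu$ relative to all of $\Y$. It satisfies $\rho(z,\tau^ix)\le K(1-1/q)D(x)$ for every $i$. Therefore, for every $j$,
\[
\rho(z,\tau^jz)\le\frac Kq\sum_{i=1}^q\rho(\tau^ix,\tau^jz)=\frac Kq\sum_{i=1}^q\rho(\tau^{i-j}x,z)\le K^2\Big(1-\frac1q\Big)D(x).
\]
By minimality of $D(x)$, we have $K^2(1-1/q)\ge1$. Hence $\mix_2(\Y)\ge(1-1/q)^{-1/4}\ge1+1/(4q)$.
\end{proof}

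\begin{thebibliography}{99}

\bibitem{AKP} B.~Acciaio, A.~Kratsios and G.~Pammer. Designing universal causal deep learning models: The geometric (hyper)transformer. arXiv:2201.13094, 2022.

\bibitem{ABMM} R.~Arora, A.~Basu, P.~Mianjy and A.~Mukherjee. Understanding deep neural networks with rectified linear units. In \emph{ICLR}, 2018.

\bibitem{BIM} C.~Bregman and M.~Incerti-Medici. Contractibility of boundaries of cocompact convex sets and embeddings of limit sets. arXiv:2109.05302, 2021.

\bibitem{Doss} S.~Doss. Sur la moyenne d'un \'el\'ement al\'eatoire dans un espace distanci\'e. \emph{Bull. Sci. Math.} 73, 1949.

\bibitem{Dugundji} J.~Dugundji. An extension of Tietze's theorem. \emph{Pacific J. Math.} 1, 1951.

\bibitem{EM} S.~Eilenberg and D.~Montgomery. Fixed point theorems for multi-valued transformations. \emph{Amer. J. Math.} 68, 1946.

\bibitem{Engelking} R.~Engelking. \emph{General Topology}. Heldermann, 1989.

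\bibitem{GD} A.~Granas and J.~Dugundji. \emph{Fixed Point Theory}. Springer, 2003.

\bibitem{Horvath} C.~Horvath. A note on metric spaces with continuous midpoints. \emph{Ann. Acad. Rom. Sci. Ser. Math. Appl.} 1, 2009.

\bibitem{Kakutani} S.~Kakutani. Topological properties of the unit sphere of a Hilbert space. \emph{Proc. Imp. Acad. Tokyo} 19, 1943.

\bibitem{KLLHD} A.~Kratsios, C.~Liu, M.~Lassas, M.~V.~de~Hoop and I.~Dokmani\'c. An approximation theory for metric space-valued functions with a view towards deep learning. arXiv:2304.12231, 2023.

\bibitem{Michael} E.~Michael. Paraconvex sets. \emph{Math. Scand.} 7, 1959.

\bibitem{NR} C.~P.~Niculescu and I.~Roven\c{t}a. Schauder fixed point theorem in spaces with global nonpositive curvature. \emph{Fixed Point Theory Appl.}, Article 906727, 2009.

\bibitem{Niemiec} P.~Niemiec. A note on ANR's. arXiv:1107.1508, 2011.

\bibitem{Takahashi} W.~Takahashi. A convexity in metric space and nonexpansive mappings, I. \emph{Kodai Math. Sem. Rep.} 22, 1970.

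\bibitem{Talman} L.~A.~Talman. Fixed points for condensing multifunctions in metric spaces with convex structure. \emph{Kodai Math. Sem. Rep.} 29, 1977.

\bibitem{Torunczyk} H.~Toru\'nczyk. Concerning locally homotopy negligible sets and characterization of $l_2$-manifolds. \emph{Fund. Math.} 101, 1978.

\bibitem{Uspenskij} V.~Uspenskij. The Urysohn universal metric space is homeomorphic to a Hilbert space. arXiv:math/0309101, 2003.

\bibitem{Vlasic} T.~Vlasic. Segments and convexity in metric spaces. arXiv:2607.27222, 2026.

\end{thebibliography}
\end{document}
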